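# One Potential Function Shows That Trained Mamba Emulates Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba is a recurrent sequence model that can learn from the examples in its prompt. Jiang et al. (2025) explained this for linear regression: gradient descent from Gaussian initialization takes a one-layer Mamba to a model whose hidden state runs a variant of online gradient descent. Their proof follows nine families of inner products through three interlocking inductions. We prove their theorem by showing that a single scalar, a weighted sum of three norms, never increases. The proof keeps discrete time and the whole range of learning rates, and it gives exponential convergence. It also needs less. For input dimension $d$ and failure probability $\delta$, the hidden dimension drops from $\widetilde\Omega(d^2)$ to $\Omega(d+\log(1/\delta))$, and the prompt length is unrestricted.

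## 1 Introduction

Mamba (Gu and Dao, 2024) is a state-space model (SSM) whose recurrence depends on the current token. Its cost is linear in the sequence length, which makes it an attractive substitute for attention.

In-context learning (ICL) is the ability to solve a new task from examples in the prompt, with the weights held fixed (Brown et al., 2020). Jiang et al. (2025) showed how Mamba acquires this ability for linear regression. They identified the limit of training, read its recurrence as an online learning rule, and bounded its loss by $3d(d+1)/(2N)$ for prompts with $N$ examples.

Nearly all of their proof concerns convergence. The loss is a non-convex matrix factorization objective with two residuals, whose weights differ by a factor of order $d^2$. They handle the two scales entry by entry, with separate estimates for squared norms, target terms and cross-interactions. These lead to eleven conditions on the hidden dimension.

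We show that the two scales need no separate treatment if the residuals are measured without their weights. Our contributions are the following.

- We give a short, complete proof of Theorem 4.1 of Jiang et al. (2025). The convergence analysis consists of one matrix identity and one remainder estimate.
- The same proof lowers the hidden dimension to the optimal order $d$ and removes the assumption $N=\Omega(d)$.
- We use no lemma of that paper and no convergence theorem. The only estimate we quote is the standard bound on the singular values of a Gaussian matrix, applied at initialization.

## 2 Related Work

**In-Context Learning.** Garg et al. (2022) proposed function classes such as linear maps as a test of ICL. For linear attention, von Oswald et al. (2023) related the learned predictor to a gradient step, and Zhang et al. (2024) proved convergence of gradient flow. Park et al. (2024) studied ICL in Mamba experimentally.

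**Theoretical Understanding of SSMs.** The model studied here and conclusions (a)–(c) of Theorem 4.1 are due to Jiang et al. (2025). They also observed that their dynamics are those of a two-layer linear network. Oh et al. (2025) analyze Mamba on in-context single-index models.

**Optimization of Linear Networks.** Du and Hu (2019) prove convergence from Gaussian initialization at a width that grows with the cube of the condition number. Xu et al. (2025) and Zhang and Peyré (2026) allow small widths, with learning rates below a threshold that depends on the initialization. The latter also obtain width linear in the dimension for gradient flow.

Two of our ingredients are known. Stacking the factors gives a closed recursion for their Gram matrix, as in Zhang and Peyré (2026). A potential that adds the residual to the displacement from initialization is an idea of Oymak and Soltanolkotabi (2019). Our addition is the choice of norm, an unweighted sum of blockwise spectral norms, which removes the condition number from the argument. Appendix D compares the resulting bounds.

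## 3 Problem Setup

We use the setting of Jiang et al. (2025). The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

**Data Model.** Let $d\ge2$ and $N\ge1$. Draw $w,x_1,\dots,x_N,x_q$ independently from $\mathcal N(0,I_d)$, and put $y_l=w^\top x_l$ and $y_q=w^\top x_q$. The tokens are $e_l=(x_l^\top,y_l)^\top$ for $l\le N$, followed by the query $e_{N+1}=(x_q^\top,0)^\top$.

**Mamba Model.** Each channel $i\in[d+1]$ has a state in $\mathbb R^{d_h}$, which starts at zero. The state and output obey

$$h_l^{(i)}=\overline A_lh_{l-1}^{(i)}+\overline B_le_l^{(i)},\qquad o_l^{(i)}=C_l^\top h_l^{(i)},$$

where

$$\overline A_l=\exp(\Delta_lA),\qquad \overline B_l=(\Delta_lA)^{-1}(\exp(\Delta_lA)-I)\Delta_lB_l,$$

$$B_l=W_Be_l+b_B,\qquad C_l=W_Ce_l+b_C,\qquad \Delta_l=\mathrm{softplus}(w_\Delta^\top e_l+b_\Delta).$$

We split off the last columns by writing $W_B=[B\ \ b]$ and $W_C=[C\ \ c]$, with $B,C\in\mathbb R^{d_h\times d}$.

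**Linear Regression Prediction.** The prediction is $\hat y_q=o_{N+1}^{(d+1)}$. It involves only the last channel, so we abbreviate $h_l=h_l^{(d+1)}$.

**Training Algorithm.** The parameters $\theta'=\{W_B,W_C,b_B,b_C\}$ follow gradient descent on the population loss:

$$\mathcal L=\tfrac12\,\mathbb E(\hat y_q-y_q)^2,\qquad \theta'(t+1)=\theta'(t)-\eta\nabla_{\theta'}\mathcal L(\theta'(t)).$$

## 4 Main Results

Fix $\delta\in(0,1)$ and set

$$\alpha=2^{-1/N},\qquad \beta=\frac{2(1+\alpha)}{\alpha\,(3(1-\alpha)d+4-2\alpha)}.$$

**Assumption 4.1.**

1. $A=-I_{d_h}$.
2. $w_\Delta=0$ and $b_\Delta=\ln(\exp((\ln2)/N)-1)$ are fixed.
3. The entries of $W_B(0)$ and $W_C(0)$ are independent $\mathcal N(0,1)$ variables.
4. $d_h\ge144^2\,(d+\ln(2/\delta))$.
5. $0<\eta\le1/(2d^2d_h)$.
6. $b_B(0)=b_C(0)=0$.

Items 1–3, 5 and 6 are those of Jiang et al., with the constant in item 5 taken from their Appendix C. Item 4 is weaker than theirs, constants included: their condition $d_h\ge\lambda_9$ alone requires $d_h\ge232^2d^2\ln(4d(2d+1)/\delta)$. We drop their seventh item, $N=\Omega(d)$.

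**Theorem 4.1.** *Under Assumption 4.1, with probability at least $1-\delta$ over the initialization, $\theta'(t)$ converges as $t\to\infty$. The limit has the following properties, where (a) and (b) hold for every prompt.*

*(a) Projected hidden state:* $\ C^\top h_l=\alpha\,C^\top h_{l-1}+(1-\alpha)\beta\,y_lx_l$ *for* $1\le l\le N$.

*(b) Prediction:* $\ \hat y_q=x_q^\top\sum_{i=0}^{N-1}(1-\alpha)\alpha^{i+1}\beta\,y_{N-i}x_{N-i}$.

*(c) Population loss:* $\ \mathcal L\le(\ln2)\,d(d+1)/N<3d(d+1)/(2N)$.

*The convergence is exponential. With $\beta_1\ge1/16$ defined in (7), for every $t\ge0$,*

$$\|C(t)^\top B(t)-\beta I\|+\|C(t)^\top b(t)\|\le11\sqrt{d_h(d+\ln(2/\delta))}\;(1-\eta\beta_1d_h)^t.\tag{1}$$

**Update of Hidden State.** By (a), each token moves $\tilde h=C^\top h$ by a gradient step of size $1-\alpha$ on $\frac12\|\tilde h-\beta y_lx_l\|^2$. This is the online mechanism found by Jiang et al.

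**Hidden Dimension and Rate.** The limit satisfies $C^\top B=\beta I_d$, which is impossible if $d_h<d$. Item 4 therefore has the optimal order in $d$. The right side of (1) decays at least as fast as $\exp(-\eta\beta_1d_ht)$, where the original analysis gives $\exp(-\eta\beta_1d_ht/2)$.

## 5 Proof Sketch

The proof rests on two lemmas, which we state and explain here. Appendices A–C contain all the details.

### 5.1 Gram Matrix Dynamics

Define the stacked weights, their centered Gram matrix, and the two residuals:

$$Z=[C\ \ B\ \ b],\qquad E=Z^\top Z-d_hI,\qquad U=C^\top B-\beta I,\qquad v=C^\top b.$$

With block sizes $d,d,1$, the $(1,2)$ block of $E$ is $U+\beta I$ and the $(1,3)$ block is $v$.

**Lemma 5.1 (Update Rule).** *We have $0<\beta\le4$. Throughout training, $b_B=b_C=0$ and $c$ is constant. There are constants $\frac1{16}\le\beta_1\le\beta_2\le d^2$ and $\mathcal L_*\le(\ln2)\,d(d+1)/N$ such that*

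$$\mathcal L=\mathcal L_*+\frac{\beta_1}2\|U\|_F^2+\frac{\beta_2}2\|v\|^2,\tag{2}$$

*and a gradient step maps $Z$ to*

$$Z^+=Z(I-\eta H),\qquad H=\begin{pmatrix}0&\beta_1U&\beta_2v\\ \beta_1U^\top&0&0\\ \beta_2v^\top&0&0\end{pmatrix}.\tag{3}$$

A superscript $+$ always denotes the value after one step.

### 5.2 A Single Potential

Put

$$\rho=\|U\|+\|v\|,\qquad g=\beta_1\|U\|+\beta_2\|v\|,\qquad \Phi=\|E\|+3\rho.$$

When $E$ is small, (3) changes $E$ by about $-2\eta d_hH$. This has norm at most $2\eta d_hg$. The same term multiplies $U$ by $1-2\eta d_h\beta_1$ and $v$ by $1-2\eta d_h\beta_2$, so it lowers $\rho$ by exactly $2\eta d_hg$. The decrease of $\rho$ thus pays for the motion of $E$, whatever the ratio $\beta_2/\beta_1$.

**Lemma 5.2 (One Step).** *If $2\eta d_h\beta_2\le1$ and $\Phi\le d_h/4$, then the step (3) satisfies*

$$\rho^+\le\rho-\eta d_hg,\qquad \Phi^+\le\Phi,\qquad \|Z^+-Z\|\le\sqrt{2d_h}\,\eta g.$$

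Gaussian initialization gives $\Phi\le d_h/4$, so the lemma applies at every step. Since $g\ge\beta_1\rho$, the residuals vanish exponentially fast. Setting $U=0$ and $v=0$ in the model gives (a)–(c).

## 6 Conclusion

One monotone quantity accounts for the convergence of Mamba on in-context linear regression. It yields the theorem of Jiang et al. (2025) at their learning rate, for every prompt length, with a hidden dimension linear in $d$.

**Limitations.** As in the original theorem, there is one layer, the inputs are isotropic, the loss is the population loss, and $A$ and $\Delta_l$ are not trained. We have not optimized the constant in item 4.

## References

Brown, T., et al. (2020). Language models are few-shot learners. *NeurIPS*.

Du, S. S. and Hu, W. (2019). Width provably matters in optimization for deep linear neural networks. *ICML*. arXiv:1901.08572.

Garg, S., Tsipras, D., Liang, P., and Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.

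Gu, A. and Dao, T. (2024). Mamba: Linear-time sequence modeling with selective state spaces. *COLM*.

Jiang, J., Huang, W., Zhang, M., Suzuki, T., and Nie, L. (2025). Trained Mamba emulates online gradient descent in in-context linear regression. *NeurIPS*. arXiv:2509.23779.

Oh, J., Huang, W., and Suzuki, T. (2025). Mamba can learn low-dimensional targets in-context via test-time feature learning. arXiv:2510.12026.

Oymak, S. and Soltanolkotabi, M. (2019). Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*. arXiv:1812.10004.

Park, J., et al. (2024). Can Mamba learn how to learn? A comparative study on in-context learning tasks. *ICML*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press. arXiv:1011.3027.

von Oswald, J., et al. (2023). Transformers learn in-context by gradient descent. *ICML*.

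Xu, Z., Min, H., Tarmoun, S., Mallada, E., and Vidal, R. (2025). A local Polyak–Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. *TMLR*. arXiv:2505.11664.

Zhang, R., Frei, S., and Bartlett, P. L. (2024). Trained transformers learn linear models in-context. *JMLR*, 25(49):1–55.

Zhang, S. and Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

# Appendix

## A Basic Calculations

This section proves Lemma 5.1.

**Output.** Items 1 and 2 give $\Delta_l=(\ln2)/N$, $\overline A_l=\alpha I$ and $\overline B_l=(1-\alpha)B_l$. Hence

$$h_l=\alpha h_{l-1}+(1-\alpha)y_l(Bx_l+y_lb+b_B)\quad(l\le N),\qquad h_{N+1}=\alpha h_N.\tag{4}$$

Let $a_l=(1-\alpha)\alpha^{N+1-l}$ for $1\le l\le N$. Unrolling (4) gives

$$\hat y_q=(Cx_q+b_C)^\top(Bp+rb+zb_B),\qquad p=\sum_la_ly_lx_l,\quad r=\sum_la_ly_l^2,\quad z=\sum_la_ly_l.\tag{5}$$

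In particular, $\mathcal L$ is a polynomial in $\theta'$ that does not involve $c$.

Negating all of $x_1,\dots,x_N$ fixes $p,r,y_q$ and negates $z$, so $\mathcal L$ is even in $b_B$. Negating $x_q$ shows that $\mathcal L$ is even in $b_C$. The gradient in each bias therefore vanishes when that bias is zero, and both stay zero.

**Data Statistics.** Since $\alpha^N=\frac12$,

$$s_1:=\sum_la_l=\frac\alpha2,\qquad s_2:=\sum_la_l^2=\frac{3\alpha^2(1-\alpha)}{4(1+\alpha)}.\tag{6}$$

Condition on $w$. The vectors $y_lx_l$ are then independent, with mean $w$ and covariance $\|w\|^2I+ww^\top$. The scalars $y_l^2$ are independent, with mean $\|w\|^2$ and variance $2\|w\|^4$. Averaging over $w$, with $\mathbb E\|w\|^4=d(d+2)$, gives

$$\mathbb E[pw^\top]=s_1I,\qquad \mathbb E[pp^\top]=\beta_1I,\qquad \mathbb E[r^2]=\beta_2,$$

where

$$\beta_1=s_1^2+(d+1)s_2,\qquad \beta_2=d(d+2)(s_1^2+2s_2).\tag{7}$$

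By (6), $\beta_1=\alpha^2(3(1-\alpha)d+4-2\alpha)/(4(1+\alpha))$, so $\beta=s_1/\beta_1$.

We have $\frac14\le s_1\le\frac12$. Since every $a_l\le\alpha(1-\alpha)$, we also have $s_2\le\alpha(1-\alpha)s_1\le\frac18$. Therefore

$$\tfrac1{16}\le\beta_1\le\beta_2\le\tfrac12d(d+2)\le d^2,\qquad 0<\beta\le1/s_1\le4.$$

**Loss and Gradient.** With zero biases, averaging over $x_q$ gives $\mathcal L=\frac12\mathbb E\|(C^\top Bp-w)+rv\|^2$. Negating $w$ negates $C^\top Bp-w$ and fixes $r$, so the cross term vanishes. Thus

$$\mathcal L=\frac{\beta_1}2\|C^\top B\|_F^2-s_1\operatorname{tr}(C^\top B)+\frac d2+\frac{\beta_2}2\|v\|^2.$$

Completing the square gives (2), with

$$\mathcal L_*=\frac d2\Big(1-\frac{s_1^2}{\beta_1}\Big)=\frac{d(d+1)s_2}{2\beta_1}\le\frac{d(d+1)\,\alpha(1-\alpha)}{2s_1}=d(d+1)(1-\alpha)\le\frac{(\ln2)\,d(d+1)}N.$$

The gradients of (2) in $C$, $B$ and $b$ are $\beta_1BU^\top+\beta_2bv^\top$, $\beta_1CU$ and $\beta_2Cv$. These are the three block columns of $ZH$, which proves (3). ∎

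## B Proof of Theorem 4.1

We quote one standard fact.

**Lemma B.1 (Vershynin, 2012, Corollary 5.35).** *Let $G$ be an $m\times n$ matrix with independent $\mathcal N(0,1)$ entries, where $m\ge n$, and let $\tau\ge0$. With probability at least $1-2e^{-\tau^2/2}$, every singular value of $G$ is within $\sqrt n+\tau$ of $\sqrt m$.*

**Initialization.** Let $\omega=\sqrt{d_h(d+\ln(2/\delta))}$. Item 4 gives $144\le\omega\le d_h/144$.

Apply Lemma B.1 to $Z(0)$ with $n=2d+1$ and $\tau^2=2\ln(2/\delta)$. Here $(\sqrt n+\tau)^2\le2n+2\tau^2\le5\omega^2/d_h$. So, with probability at least $1-\delta$,

$$\|E(0)\|\le2\sqrt5\,\omega+5\omega^2/d_h\le5\omega.$$

We work on this event. Since $U+\beta I$ and $v$ are blocks of $E$, and $\beta\le4$,

$$\rho(0)\le10\omega+4\le11\omega,\qquad \Phi(0)\le35\omega+12\le36\omega\le d_h/4.$$

**Convergence.** Item 5 and $\beta_2\le d^2$ give $2\eta d_h\beta_2\le1$. By induction, Lemma 5.2 applies at every step. As $g\ge\beta_1\rho$, we obtain $\rho(t+1)\le(1-\eta\beta_1d_h)\rho(t)$, which proves (1). The lemma also gives

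$$\|Z(t+1)-Z(t)\|\le\sqrt{2/d_h}\,\big(\rho(t)-\rho(t+1)\big).$$

The right side telescopes. Hence $Z(t)$ converges, and $\|Z(t)-Z(\infty)\|\le\sqrt{2/d_h}\,\rho(t)$. The remaining trainable parameters are constant, so $\theta'(t)$ converges.

**The Limit.** In the limit, $C^\top B=\beta I$, $C^\top b=0$ and $b_B=b_C=0$. Multiplying (4) by $C^\top$ gives (a). Equation (5) becomes $\hat y_q=\beta x_q^\top p$, which is (b). Equation (2) becomes $\mathcal L=\mathcal L_*$, which gives (c). ∎

## C Proof of Lemma 5.2

The two $U$ blocks of $H$ form a matrix of norm $\beta_1\|U\|$, and the two $v$ blocks form one of norm $\beta_2\|v\|$. Hence $\|H\|\le g$. Also $\|Z\|^2\le d_h+\|E\|\le2d_h$. With (3), these give the bound on $\|Z^+-Z\|$.

The new Gram matrix is $(I-\eta H)(d_hI+E)(I-\eta H)$. Expanding it gives

$$E^+=E-2\eta d_hH+\Xi,\qquad \Xi=-\eta(HE+EH)+\eta^2H(d_hI+E)H.\tag{8}$$

Since $g\le\beta_2\rho$, we have $\eta g\,(d_h+\|E\|)\le2\eta d_h\beta_2\rho\le\rho$. Therefore

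$$\|\Xi\|\le\eta g\,(2\|E\|+\rho)\le2\eta g\,\Phi\le\tfrac12\eta d_hg.\tag{9}$$

The $(1,2)$ and $(1,3)$ blocks of (8) read

$$U^+=(1-2\eta d_h\beta_1)U+\Xi_{12},\qquad v^+=(1-2\eta d_h\beta_2)v+\Xi_{13}.\tag{10}$$

Both scalar factors are nonnegative. Taking norms and adding,

$$\rho^+\le\rho-2\eta d_hg+2\|\Xi\|\le\rho-\eta d_hg.$$

Finally, (8) and (9) give $\|E^+\|\le\|E\|+\frac52\eta d_hg$. Hence $\Phi^+\le\Phi+(\frac52-3)\eta d_hg\le\Phi$. ∎

## D Discussion

The proof above does not depend on this section.

**Entrywise Estimates.** The same argument recovers the intermediate estimates of Jiang et al., up to constants, at their hidden dimension. Replace the spectral norm in $\rho$, $g$ and $\Phi$ by $(2d+1)\max_{i,j}|X_{ij}|$. On the matrices involved, this norm is submultiplicative, dominates the spectral norm, and does not increase on passing to a block. It also bounds $H$ by $g$, so Lemma 5.2 holds for it.

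The scalar Bernstein inequality bounds all entries of $E(0)$ by $O(\sqrt{d_h\log(d/\delta)})$. This gives $\Phi(0)\le d_h/4$ once $d_h$ exceeds a constant multiple of $d^2\log(d/\delta)$. The entries of $E(t)$ then keep that order of bound, and those of $U$ and $v$ decay exponentially from it. Lemma B.1 is thus needed only to improve $d^2$ to $d$.

In either norm, $v$ has a faster initial phase. Put $\mu_j=\eta d_h\beta_j$. Equations (9) and (10) give $\|v^+\|\le(1-\frac32\mu_2)\|v\|+\frac12\mu_1\rho$, and induction yields

$$\|v(t)\|\le\rho(0)\Big[(1-\mu_2)^t+\frac{\beta_1}{\beta_2}(1-\mu_1)^t\Big].$$

**The Value of $\beta_2$.** Jiang et al. evaluate $\mathbb E[y_i^2y_j^2]$ as $d^2$ for $i\ne j$. The two labels share $w$, so the value is $\mathbb E\|w\|^4=d(d+2)$. This is why (7) differs from their closed form for $\beta_2$. Conclusions (a)–(c) do not involve $\beta_2$ and are unaffected.

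**Compare with Other Techniques.** Take $N\ge d$, so that $\beta_1\asymp1$ and $\beta_2\asymp d^2$. The initial excess loss is then typically of order $d^3d_h$, and it comes mostly from $v$. Bounds based on the loss charge this large residual at the slow rate $\beta_1$.

- The width $\widetilde\Omega(d^2(\beta_2/\beta_1)^3)$ of Du and Hu (2019) becomes $\widetilde\Omega(d^8)$.
- Theorem 2.1 of Oymak and Soltanolkotabi (2019) needs control of the Jacobian on a ball of radius of order $d^{3/2}$. This radius is small compared with the singular values of $Z(0)$ only when $d_h\gtrsim d^3$.
- Theorem 3.6 of Zhang and Peyré (2026) admits learning rates at most of order $d^{-2}d_h^{-1}\exp(-\Theta(\sqrt{d^3/d_h}))$. This has the order of item 5 only when $d_h\gtrsim d^3$.

The potential $\Phi$ avoids these losses because it charges each residual at its own rate.
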